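# M.I.P. OF NEWTON'S METHOD AT ALL TOLERANCES: A CRITERION FOR GALERKIN DISCRETIZATIONS AND THE SEMILINEAR ELLIPTIC CASE

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** In the classical mesh independence principle (M.I.P.) the admissible mesh size depends on the tolerance. We remove this dependence for Newton sequences that converge no faster than quadratically, under a stability hypothesis and a condition on the second derivative. The discrete and continuous errors then agree at all steps on a logarithmic scale. The step counts differ by at most one for all small tolerances, and coincide for most. We verify the hypotheses for Lagrange elements and semilinear elliptic equations in dimension at most three, without convexity or monotonicity, and determine exactly which starting points are excluded. If the second derivative of the nonlinearity never vanishes, the only excluded point of the basin of attraction is the solution itself.

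Key words: Newton's method, Galerkin discretization, mesh independence, root-convergence factor.

AMS (MOS): 65J15, 65N30, 35J61

## 1. Introduction

Consider, in a real Hilbert space $H$, the equation

$$F(u)=0, \tag{1.1}$$

where $F:D\to H$ is Fréchet differentiable on the open set $D$ and, for some $\gamma>0$,

$$\|F'(u)-F'(v)\|\le\gamma\|u-v\|,\qquad u,v\in D. \tag{1.2}$$

Let $u^*$ be a solution with $F'(u^*)$ invertible, and let

$$u^{j+1}=u^j-F'(u^j)^{-1}F(u^j),\qquad j=0,1,\dots \tag{1.3}$$

Let $S_h\subset H$ be finite dimensional subspaces whose orthogonal projections $P_h$ converge strongly to the identity as $h\to0$. Put $F_h=P_hF|_{S_h}$ and $F_h'(u)=P_hF'(u)|_{S_h}$. Denote by $\xi_h^*$ the zero of $F_h$ near $u^*$ and by $\xi_h^j$ the Newton iterates of $F_h$. The errors and step counts are

$$e^j=u^j-u^*,\qquad E_j=\|e^j\|,\qquad N(\varepsilon)=\min\{j:E_j<\varepsilon\},$$

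$$e_h^j=\xi_h^j-\xi_h^*,\qquad E_{h,j}=\|e_h^j\|,\qquad N_h(\varepsilon)=\min\{j:E_{h,j}<\varepsilon\}.$$

The M.I.P. of Allgower, Böhmer, Potra and Rheinboldt [2] gives $e_h^j=P_he^j+O(h^\alpha)$ and

$$|N_h(\varepsilon)-N(\varepsilon)|\le1 \tag{1.4}$$

for $h$ below a threshold that depends on $\varepsilon$. Adam [1] adapted it to Galerkin discretizations. He assumes that the iterates are bounded in a stronger norm, and that $E_0<r^*/4$, where $r^*=2/(3\gamma\|F'(u^*)^{-1}\|)$ is Rheinboldt's radius. His Theorems 1 and 3 choose the threshold before $\varepsilon$, but the proof appeals to [2]. Remarks 2 and 4 below show that this uniform statement is false under his hypotheses.

Later work gives an affine invariant comparison of the two sequences [13], and mesh independent upper bounds for the discrete errors [4], [6], [9], [10]. An absolute comparison carries no information on step counts once $E_j$ is smaller than the discretization error, and upper bounds alone cannot give (1.4). We know of no published result for Galerkin methods that proves (1.4) with one threshold for all tolerances.

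Our aim is to estimate the relative quantity

$$\omega_h=\sup_{j\ge0}\,2^{-j}\,\bigl|\log (E_{h,j}/E_j)\bigr|. \tag{1.5}$$

Theorem 1 treats sequences whose convergence is not faster than quadratic. For stable discretizations it gives one half of (1.4) uniformly in $\varepsilon$. Under a further condition (Q), it gives $\omega_h\to0$ with a rate, and both halves. Theorem 2 passes to coordinates. Theorem 3 proves (Q) for semilinear elliptic equations and identifies the excluded starting points. The thresholds depend on the starting point, and all arithmetic and integration are exact.

The following hypothesis is in force throughout.

**(S)** The sequence (1.3) is well defined and converges to $u^*$. The starting points $\xi_h^0\in S_h$ converge to $u^0$. At each point $u$ of the compact set $X=\{u^*,u^0,u^1,\dots\}$ we have $\limsup_{h\to0}\|F_h'(u)^{-1}\|<\infty$.

Neither smallness of $E_0$ nor regularity of the iterates is required.

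**REMARK 1.** The last condition holds if $F'(u)$ is coercive. It also holds if $F'(u)-I$ is compact, since then $\|(I-P_h)(F'(u)-I)\|\to0$. In [1] stability is deduced from norm convergence of $P_hF'(u^*)P_h$ to $F'(u^*)$. In infinite dimension an invertible operator is not a norm limit of finite rank operators, so we state stability as a hypothesis.

Below, $C,c>0$ are constants independent of $h$, $j$ and $\varepsilon$. By (1.2), the Neumann series and compactness, there are $r_0,\sigma>0$ such that, for small $h$,

$$v\in D,\quad \|F'(v)^{-1}\|\le\sigma,\quad\|F_h'(v)^{-1}\|\le\sigma\qquad\text{if }\operatorname{dist}(v,X)<r_0. \tag{1.6}$$

Put $K=\sigma\gamma/2$, and fix $j_*$ such that $E_j\le\frac14\min(r_0,1/K)$ for $j\ge j_*$. The identity

$$F'(u^j)e^{j+1}=F(u^*)-F(u^j)+F'(u^j)e^j \tag{1.7}$$

gives $E_{j+1}\le KE_j^2$ for $j\ge j_*$. Hence $(KE_j)^{2^{-j}}$ is nonincreasing for $j\ge j_*$, and

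$$\rho=\lim_{j\to\infty}E_j^{\,2^{-j}}\in[0,1) \tag{1.8}$$

exists. This is the root-convergence factor of order two [12, Ch. 9]. By "not faster than quadratic" we mean $\rho>0$. In that case every $E_j$ is positive.

## 2. Uniform M.I.P. for h-approximations

Put

$$\delta_h=\|\xi_h^0-u^0\|+\sup_{j\ge1}\|u^j-P_hu^j\|.$$

Since $X$ is compact, $\delta_h\to0$. The first lemma is essentially known [2], [13]. It yields the estimates (2.9)–(2.11) of [1], where $\delta_h=O(h^\alpha)$.

**LEMMA 1.** *For small $h$, the map $F_h$ has a unique zero $\xi_h^*$ in a fixed neighbourhood of $u^*$, all $\xi_h^j$ are defined, and*

$$\|\xi_h^*-u^*\|\le C\|u^*-P_hu^*\|\le C\delta_h,\qquad \sup_j\|\xi_h^j-u^j\|\le C\delta_h, \tag{2.1}$$

$$KE_{h,j}\le\tfrac12,\qquad E_{h,j+1}\le KE_{h,j}^2\qquad(j\ge j_*). \tag{2.2}$$

*Proof.* Consider the closed ball of $S_h$ with centre $P_hu^*$ and radius $\frac14\min(r_0,1/(\sigma\gamma))$. On it, the map $w\mapsto w-F_h'(u^*)^{-1}F_h(w)$ has Lipschitz constant at most $\frac12$. It moves the centre by at most $C\|u^*-P_hu^*\|$. The contraction principle gives $\xi_h^*$ and its estimate.

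Let $d_j=\|\xi_h^j-u^j\|<r_0$, and write $\xi=\xi_h^j$, $u=u^j$. Then $F_h'(\xi)(\xi_h^{j+1}-P_hu^{j+1})$ is the projection on $S_h$ of

$$[F(u)-F(\xi)-F'(\xi)(u-\xi)]+(F'(\xi)-F'(u))(u-u^{j+1})+F'(\xi)(I-P_h)u^{j+1}.$$

Therefore

$$d_{j+1}\le\sigma\gamma\bigl(\tfrac12d_j+\|u^{j+1}-u^j\|\bigr)d_j+C\delta_h .$$

From some fixed index on, $\sigma\gamma\|u^{j+1}-u^j\|\le\frac14$. Up to that index, finitely many applications give $d_j=O(\delta_h)$. After it, $d_{j+1}\le\frac12d_j+C\delta_h$ as long as $d_j<\min(r_0,1/(2\sigma\gamma))$. Induction gives (2.1). Then (2.2) follows from the discrete form of (1.7). ∎

To bound $E_{h,j}$ from below, suppose that $F''$ exists and is Lipschitz near $u^*$. Decreasing $r_0$, we may assume this on $B(u^*,r_0)$. Define the quadratic maps

$$Qv=\tfrac12F'(u^*)^{-1}F''(u^*)[v,v],\qquad Q_hw=\tfrac12F_h'(\xi_h^*)^{-1}P_hF''(\xi_h^*)[w,w].$$

The underlying bilinear maps have norm at most $K$. Expand the right side of (1.7) about $u^*$, and use $\|(F'(u^j)-F'(u^*))e^{j+1}\|\le\gamma KE_j^3$. Doing the same in $S_h$, we obtain

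$$\|e^{j+1}-Qe^j\|\le CE_j^3,\qquad\|e_h^{j+1}-Q_he_h^j\|\le CE_{h,j}^3\qquad(j\ge j_*). \tag{2.3}$$

Call a seminorm $p$ on $S_h$ a *minorant* if $p(Q_hw)\ge p(w)^2$ for all $w\in S_h$. If $M$ is its maximum on the unit sphere, then $M^2\le KM$. So the supremum $\pi_h$ of all minorants is a seminorm, and

$$\pi_h(w)\le K\|w\|,\qquad \pi_h(Q_hw)\ge\pi_h(w)^2 . \tag{2.4}$$

**(Q)** $F''$ exists and is Lipschitz near $u^*$. There are $\theta\in(0,1)$ and positive numbers $\kappa_h\to0$ such that, for small $h$ and all $w\in S_h$ with $\|w\|=1$,

$$\|Q_hw-Qw\|\le\kappa_h,\qquad\|Qw\|\le C\pi_h(w)^\theta+\kappa_h . \tag{2.5}$$

This condition allows $Q$ to be compact and to have nontrivial zeros.

When $\rho>0$, let $j_0$ be the first index from which $E_j$ decreases strictly. Put $\varepsilon_0=\frac12\min_{j<j_0}E_j$, with $\varepsilon_0=\infty$ if $j_0=0$. If $u^0\in B(u^*,r^*)\subset D$, the errors decrease from the start by Rheinboldt's estimate [1, (1.6)], so $\varepsilon_0=\infty$.

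**THEOREM 1.** (Uniform M.I.P. for h-approximations.) *Assume (S) and $\rho>0$.*

*(a) There is $\tilde h>0$ such that $N_h(\varepsilon)\le N(\varepsilon)+1$ for all $h<\tilde h$ and all $0<\varepsilon<\varepsilon_0$.*

*(b) If (Q) also holds, there is $\nu>0$ such that, for small $h$,*

$$\omega_h\le C\,|\log(\delta_h+\kappa_h)|^{-\nu}.$$

*If moreover $\inf_jE_{j+1}/E_j^2>0$, then $\omega_h\le C(\delta_h+\kappa_h)^\nu$. In both cases $E_{h,j}=E_j^{\,1+O(\omega_h)}$, uniformly over all $j$ with $E_j\le\frac12$.*

*(c) Under (Q), there is $\tilde h>0$ such that*

$$|N_h(\varepsilon)-N(\varepsilon)|\le1\qquad\text{for all }h<\tilde h\text{ and all }0<\varepsilon<\varepsilon_0 .$$

*The tolerances with $N_h(\varepsilon)\ne N(\varepsilon)$ have upper density $O(\omega_h)$ in the variable $\log\log(1/\varepsilon)$.*

*Proof.* By (2.1), $E_{h,j}\to E_j$ uniformly in $j$.

(a) For $j\ge J\ge j_*$, (2.2) and (1.8) give

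$$(E_{h,j}/E_j)^{2^{-j}}\le(KE_{h,J})^{2^{-J}}/\rho .$$

Let first $h\to0$ and then $J\to\infty$. This shows that $\sup_j2^{-j}\log^+(E_{h,j}/E_j)\to0$. Since $2^{-j}\log E_j\to\log\rho<0$, there is $j_1\ge j_*$ such that, for small $h$,

$$E_{h,j+1}\le E_j^{3/2}<E_j\qquad(j\ge j_1). \tag{2.6}$$

For $j_0\le j<j_1$ we have $E_{h,j+1}\to E_{j+1}<E_j$. So, for small $h$, $E_{h,j+1}<E_j$ for every $j\ge j_0$. Take $j=N(\varepsilon)$, which is at least $j_0$.

(b) Put $t_j=E_{j+1}/E_j^2$. These numbers are positive and bounded, and $t_j^{2^{-j}}\to1$. Comparison with (1.8) gives

$$E_j=o(t_j^m)\qquad\text{for every }m>0. \tag{2.7}$$

*Step 1: a lower bound for $t_j$.* Define the seminorm $\pi(v)=\limsup_{h\to0}\pi_h(P_hv)$ on $H$. Since $Q_hP_hv\to Qv$, (2.4) and (2.5) give

$$\pi(v)\le K\|v\|,\qquad\pi(Qv)\ge\pi(v)^2,\qquad \|Qv\|\le C\pi(v)^\theta\ \text{ if }\|v\|=1.$$

Let $s_j=\pi(e^j)/E_j$. By (2.3), $t_j\le Cs_j^\theta+CE_j$. By (2.7) it follows that $t_j\le Cs_j^\theta$ for large $j$, and then that $E_j=o(s_j^2)$. Using (2.3) again, for large $j$,

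$$s_{j+1}t_j=\pi(e^{j+1})/E_j^2\ge s_j^2-CE_j\ge\tfrac12s_j^2 .$$

Thus $s_{j+1}\ge cs_j^{2-\theta}$ and $t_j\ge s_j^2/(2K)$. Taking logarithms and iterating, we find

$$t_j\ge\exp(-C\lambda^j)\qquad(j\ge0), \tag{2.8}$$

with $\lambda=2-\theta\in(1,2)$. If $\inf t_j>0$, we use (2.8) with $\lambda=1$ instead.

*Step 2: the initial steps.* Put $\tau=\delta_h^{1/3}+\kappa_h$ and $R_j=\|e_h^j-e^j\|/E_j$. Then $R_0\le C\tau$. We claim that

$$R_{j+1}\le Ct_j^{-1}(R_j+\tau)\qquad\text{whenever }R_j\le1 .$$

If $E_j\ge\tau$, then (2.1) gives $R_{j+1}\le C\delta_h/(t_jE_j^2)\le C\tau/t_j$. If $E_j<\tau$ and $h$ is small, then $j\ge j_*$, and (2.3) and (2.5) give

$$\|e_h^{j+1}-e^{j+1}\|\le\|Q_he_h^j-Qe_h^j\|+\|Qe_h^j-Qe^j\|+CE_j^3\le C(\kappa_h+R_j+\tau)E_j^2 .$$

This proves the claim.

Let $\Sigma_j=1+\lambda+\dots+\lambda^j$. By induction, $R_j+\tau\le\tau\exp(C_0\Sigma_j)$ as long as the right side is at most $1$. Here $C_0$ is taken at least as large as the constant in (2.8). Let $J=J(h)$ be the largest index with $\exp(C_0\Sigma_J)\le\tau^{-1/4}$. Then $J\to\infty$ as $h\to0$, and

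$$t_J\ge\tau^{1/4},\qquad R_j\le\tau^{3/4},\qquad|\log(E_{h,j}/E_j)|\le2\tau^{3/4}\qquad(j\le J). \tag{2.9}$$

*Step 3: the remaining steps.* The unit vector $w=e_h^J/E_{h,J}$ is within $2R_J$ of $e^J/E_J$. By (2.3), (2.7) and (2.9), for small $h$,

$$\|Qw\|-\kappa_h\ge t_J-C(E_J+\tau^{3/4})\ge\tfrac12t_J .$$

So (2.5) gives $\pi_h(e_h^J)\ge c\,t_J^{1/\theta}E_{h,J}$. By (2.7), the hypothesis of Lemma 2 below holds for small $h$. That lemma and (2.2) give, for all $j\ge J$,

$$2^{-J}\log\bigl(\tfrac c2\,t_J^{1/\theta}E_{h,J}\bigr)\le2^{-j}\log(KE_{h,j})\le2^{-J}\log(KE_{h,J}).$$

In view of (2.8) and (2.9),

$$|2^{-j}\log E_{h,j}-2^{-J}\log E_J|\le C(\lambda/2)^J\qquad(j\ge J).$$

The same bound holds with $E_j$ in place of $E_{h,j}$, because

$$2^{-j-1}\log E_{j+1}-2^{-j}\log E_j=2^{-j-1}\log t_j=O((\lambda/2)^j).$$

Hence $\omega_h\le2\tau^{3/4}+C(\lambda/2)^J$. By maximality of $J$, we have $C_0\Sigma_{J+1}>\frac14|\log\tau|$. For $\lambda>1$ this gives $\lambda^J\ge c|\log\tau|$, and the first estimate follows with $\nu=\log2/\log\lambda-1$. For $\lambda=1$ it gives $J\ge c|\log\tau|-2$, and the second follows. The last assertion of (b) holds because $|\log E_j|\ge c2^j$ whenever $E_j\le\frac12$.

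(c) Since $\omega_h\to0$, we may increase $j_1$ so that, for small $h$,

$$E_{j+1}\le E_{h,j}^{3/2}<E_{h,j}\qquad(j\ge j_1). \tag{2.10}$$

As in (a), it follows that $E_{j+1}<E_{h,j}$ for every $j\ge j_0$. Also $E_{h,j}>\varepsilon_0$ for $j<j_0$. Taking $j=N_h(\varepsilon)$ gives $N(\varepsilon)\le N_h(\varepsilon)+1$.

The counts are equal unless $|\log\varepsilon-\log E_j|\le2^j\omega_h$ for some $j$. In the variable $\log\log(1/\varepsilon)$, for large $j$, this is an interval of length $O(\omega_h)$ located at $j\log2+O(1)$. The density bound follows. ∎

**LEMMA 2.** *Under (S) and (Q) there is $C_1$ with the following property. If $h$ is small, $J\ge j_*$ and $\pi_h(e_h^J)^2\ge C_1E_{h,J}^3$, then*

$$KE_{h,J+k}\ge\bigl(\tfrac12\pi_h(e_h^J)\bigr)^{2^k}\qquad(k\ge0).$$

*Proof.* Put $p_k=\pi_h(e_h^{J+k})$, $s=p_0/2$ and $y=KE_{h,J}$. By (2.2)–(2.4), there is $C_2\ge1$ such that

$$p_{k+1}\ge p_k^2-C_2y^{3\cdot2^k}.$$

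Take $C_1=4C_2K^3$. Then $C_2y^3\le s^2$, and so $C_2y^{3\cdot2^k}\le s^{2^{k+1}}$. Induction gives $p_k\ge2s^{2^k}$. Finally, $p_k\le KE_{h,J+k}$. ∎

**REMARK 2.** The second inequality of (2.5) cannot be omitted. On $\ell^2$ take

$$F(u)_1=u_1,\qquad F(u)_{k+1}=u_{k+1}+u_k^2/k .$$

Let $S_h$, $h=1/n$, be spanned by the first $n$ unit vectors $\mathbf e_k$, and let $u^0=\xi_h^0=t\mathbf e_1$ with $t>0$ small. Then $u^j=E_j\mathbf e_{j+1}$ with $E_{j+1}=E_j^2/(j+1)$, so $\rho>0$. Hypothesis (S) and the first inequality of (2.5) hold. So do the hypotheses of [1], with the stronger norm $\|(ku_k)_k\|$. But $\xi_h^n=0$, so $N(\varepsilon)-N_h(\varepsilon)\to\infty$ as $\varepsilon\to0$, for every $h$.

## 3. Uniform M.I.P. for matrix representations

Let $\{\phi_h^i\}$ be a basis of $S_h$ with Gram matrix $G_h$, and let $\tilde\xi$ be the coordinate vector of $\xi\in S_h$. The Galerkin system is

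$$\tilde F_h(\tilde\xi):=\bigl(\langle F(\xi),\phi_h^i\rangle\bigr)_i=0 .$$

By affine invariance its Newton iterates are the vectors $\tilde\xi_h^j$. With $\|x\|_M^2=x^{T}Mx$ we have, as in [1],

$$\|\tilde\xi_h^j-\tilde\xi_h^*\|_{G_h}=E_{h,j},\qquad\|\tilde F_h(\tilde\xi_h^j)\|_{G_h^{-1}}=\|F_h(\xi_h^j)\|. \tag{3.1}$$

For small tolerances, the Gram norm can be replaced by other stopping tests without losing the constant $1$ in (1.4).

**THEOREM 2.** (Uniform M.I.P. for Galerkin systems.) *Assume (S), (Q) and $\rho>0$. Then Theorem 1 holds for the coordinate vectors in the $G_h$-norm. Moreover, there are $\tilde h,\varepsilon_1>0$ with the following property. Let $h<\tilde h$ and $\Lambda\ge1$, and let $z_j$ be numbers with $\Lambda^{-1}E_{h,j}\le z_j\le\Lambda E_{h,j}$ for all $j$. Then*

$$\bigl|\min\{j:z_j<\varepsilon\}-N(\varepsilon)\bigr|\le1\qquad\text{for }0<\varepsilon\le\min(\varepsilon_1,\Lambda^{-3}).$$

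*This applies to the residual norm in (3.1), with $\Lambda$ independent of $h$. It also applies to the Euclidean error norm, with $\Lambda^2=\max(\|G_h\|,\|G_h^{-1}\|)$.*

*Proof.* The first assertion is (3.1). Choose $\varepsilon_1<1$ so that $E_j$ and $E_{h,j}$ exceed $\varepsilon_1^{2/3}$ for $j<j_1$ and small $h$.

If $n=N(\varepsilon)$, then $n\ge j_1$, and (2.6) gives $z_{n+1}\le\varepsilon^{-1/3}\varepsilon^{3/2}<\varepsilon$. Conversely, if $z_m<\varepsilon$, then $E_{h,m}<\varepsilon^{2/3}$. So $m\ge j_1$, and (2.10) gives $E_{m+1}<\varepsilon$.

For the residual, Taylor's formula at $\xi_h^*$ and (2.2) give $E_{h,j}/(2\sigma)\le\|F_h(\xi_h^j)\|\le CE_{h,j}$ for $j\ge j_*$. For $j<j_*$, the ratio $\|F_h(\xi_h^j)\|/E_{h,j}$ tends to $\|F(u^j)\|/E_j$. This limit is positive, since otherwise (1.3) would be stationary at $u^j\ne u^*$. The Euclidean case is immediate. ∎

## 4. Semilinear problems on $H_0^1$

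Let $\Omega\subset\mathbb R^d$, $d\le3$, be a bounded Lipschitz polytope, and consider

$$-\Delta u+b\cdot\nabla u+f(x,u)=0\ \text{ in }\Omega,\qquad u=0\ \text{ on }\partial\Omega. \tag{4.1}$$

We assume that $b$ is Lipschitz, $f(\cdot,0)\in L^2$, $f_u(\cdot,0)\in L^\infty$, and that $f_{uu}$ is locally Lipschitz on $\overline\Omega\times\mathbb R$, with

$$|f_{uu}(x,s)-f_{uu}(x,t)|\le C|s-t| . \tag{4.2}$$

Remark 3 removes (4.2) for bounded iterates.

Let $H=H_0^1(\Omega)$, with $\langle u,v\rangle=\int\nabla u\cdot\nabla v$. Let $A=(-\Delta)^{-1}:L^2\to H$ and

$$F(u)=u+A(b\cdot\nabla u+f(\cdot,u)).$$

Since $H\subset L^6$, the map $F''$ is Lipschitz, (1.2) holds on every ball, and $F'(u)-I$ is compact. By Remark 1, the stability condition in (S) is automatic.

Let $S_h\subset H$ be the Lagrange space of a fixed degree on a conforming, shape regular simplicial mesh, with neighbouring elements of comparable size. We assume that the element diameters satisfy $ch^m\le h_T\le h$ for a fixed $m\ge1$, with $m=1$ if $d=3$.

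It is known that $A$ maps $L^2$ boundedly into $H^{1+s}$ for some $s\in(\frac12,1)$ [5], [8]. The piecewise linear interpolant satisfies $\|v-I_hv\|\le Ch^s\|v\|_{H^{1+s}}$ [7]. With $\beta=s-\frac12$, it follows that

$$\|Ag\|_{C^{0,\beta}}\le C\|g\|_{L^2},\qquad\|(I-P_h)Ag\|+\|(I-P_h)Ag\|_\infty\le Ch^\beta\|g\|_{L^2}. \tag{4.3}$$

For the maximum norm, apply the inverse inequality $\|w\|_\infty\le Ch^{-1/2}\|w\|_{L^{2md}}\le Ch^{-1/2}\|w\|$ to $w=(I_h-P_h)Ag$.

Put

$$a=f_{uu}(\cdot,u^*),\qquad U=\{x\in\Omega:a(x)\ne0\}.$$

By (4.3), $a$ is $\beta$-Hölder continuous. It may change sign and vanish on large sets. Call $u^0$ *exceptional* if, on each connected component of $U$, we have $u^j=u^*$ from some index on. The index may depend on the component. If $U$ is empty, every starting point is exceptional.

**THEOREM 3.** (Uniform M.I.P. for finite elements.) *Under the assumptions of this section, let $u^*$ solve (4.1) with $F'(u^*)$ invertible. Let $u^0\in H_0^1$ be any point from which Newton's method converges to $u^*$, and suppose that $\eta_h:=h+\|\xi_h^0-u^0\|\to0$.*

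*(a) Condition (Q) holds with $\kappa_h=Ch^\theta$.*

*(b) $\rho=0$ if and only if $u^0$ is exceptional.*

*(c) If $u^0$ is not exceptional, Theorems 1 and 2 apply, and $\omega_h\le C|\log\eta_h|^{-\nu}$. If in addition $b=0$, $a$ does not change sign and $F'(u^*)$ is positive definite, then $\omega_h\le C\eta_h^\nu$.*

*(d) If $f_{uu}$ has no zeros, the only exceptional point is $u^*$. If $U$ is dense and has finitely many components, $u^0$ is exceptional only when $u^j=u^*$ for some $j$.*

We build minorants by the test function method used in nonexistence proofs for elliptic inequalities [11]. The main point is that this method survives on unstructured meshes, without a discrete maximum principle.

For a ball $B(x_0,3r)\subset\Omega$ with $r\le1$, put

$$\psi=\Bigl(1-\frac{|x-x_0|^2}{4r^2}\Bigr)_+,\qquad\chi=\psi^4 .$$

Then $\chi\in C^2$ and

$$|\nabla\psi|\le1/r,\qquad|\nabla\chi|\le4\psi^3/r,\qquad|D^2\chi|\le C\psi^2/r^2 . \tag{4.4}$$

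Subtract the equations $u^*=-A(b\cdot\nabla u^*+f(\cdot,u^*))$ and $\xi_h^*=-P_hA(b\cdot\nabla\xi_h^*+f(\cdot,\xi_h^*))$. With $a_h=f_{uu}(\cdot,\xi_h^*)$, (2.1) and (4.3) give

$$\|\xi_h^*-u^*\|+\|\xi_h^*-u^*\|_\infty+\|a_h-a\|_\infty\le Ch^\beta . \tag{4.5}$$

**LEMMA 3.** *Let $h$ be small and $2h\le r$. Suppose that $a_h$ has one sign and $|a_h|\ge\mu>0$ on $B(x_0,3r)$. Then*

$$\pi_h(w)\ge c\,\mu r^2\|w\|_{L^2(B(x_0,r))}\qquad(w\in S_h),$$

*with $c$ independent of $h$, $x_0$, $r$ and $\mu$.*

*Proof.* The function $\chi_h=I_h\chi\in S_h$ is nonnegative and supported in $B(x_0,3r)$. It is at least $(7/16)^4$ on $B(x_0,r)$. Put $n(w)=(\int\chi_hw^2)^{1/2}$. We first show that

$$|\langle F'(\xi_h^*)w,\chi_h\rangle|\le C_3r^{-2}n(w)\qquad(w\in S_h). \tag{4.6}$$

Let $\psi_T$ be the largest value of $\psi$ at a vertex of the element $T$. On $T$, $\chi_h$ is at least $\psi_T^4$ times a barycentric coordinate. Equivalence of norms for polynomials on the reference simplex gives $\psi_T^4\int_Tw^2\le C\int_T\chi_hw^2$. By Cauchy–Schwarz,

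$$\sum_T\psi_T^2\int_T|w|\le Cn(w). \tag{4.7}$$

The vertex values of $\chi$ on $T$ differ by at most $4\psi_T^3h_T/r$. Hence

$$\chi_h\le\psi_T^4,\qquad|\nabla\chi_h|\le C\psi_T^3/r\qquad\text{on }T. \tag{4.8}$$

The lower order terms in (4.6) equal

$$\int w\,\bigl(f_u(\cdot,\xi_h^*)\chi_h-\chi_h\operatorname{div}b-b\cdot\nabla\chi_h\bigr).$$

By (4.5), (4.7) and (4.8), they are bounded by $Cr^{-1}n(w)$.

Since $\chi_h$ is piecewise linear, the principal term is a sum over interior faces $\Gamma$ involving the jumps of the normal derivative:

$$\int\nabla w\cdot\nabla\chi_h=\sum_\Gamma\int_\Gamma[\partial_n\chi_h]\,w .$$

Write $\Gamma=T\cap T'$ with $\psi_T\ge\psi_{T'}$. We claim that $|[\partial_n\chi_h]|\le Ch_T\psi_T^2/r^2$. If $\psi_T\le h_T/r$, this follows from (4.8). If $\psi_T>h_T/r$, then $\psi\le C\psi_T$ on $T\cup T'$. So (4.4) gives $|\nabla(\chi_h-\chi)|\le Ch_T\psi_T^2/r^2$ on both elements, and the claim follows because $\nabla\chi$ has no jump.

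Now $h_T\int_\Gamma|w|\le C\int_T|w|$ for polynomials of fixed degree, and each $T$ occurs at most $d+1$ times. So (4.7) completes the proof of (4.6).

Apply (4.6) to $Q_hw$:

$$\tfrac\mu2\,n(w)^2\le\Bigl|\tfrac12\int a_hw^2\chi_h\Bigr|=|\langle F'(\xi_h^*)Q_hw,\chi_h\rangle|\le C_3r^{-2}n(Q_hw).$$

This says that $\mu r^2n/(2C_3)$ is a minorant, and the lemma follows. ∎

*Proof of Theorem 3.* (a) Let $w\in S_h$, $\|w\|=1$, and $z=Qw$. Then $z=A(\frac12aw^2-b\cdot\nabla z-f_u(\cdot,u^*)z)$, so $\|z-P_hz\|\le Ch^\beta$. Moreover,

$$F_h'(\xi_h^*)(Q_hw-P_hz)=P_h\Bigl(\tfrac12(F''(\xi_h^*)-F''(u^*))[w,w]+F'(u^*)z-F'(\xi_h^*)P_hz\Bigr).$$

By (4.5), $\|Q_hw-Qw\|\le Ch^\beta$.

For $2h\le r\le1$, put

$$\Omega_r=\{x\in\Omega:\ \operatorname{dist}(x,\partial\Omega)>3r,\ |a(x)|\ge Mr^\beta\}.$$

If the constant $M$ is large, then Hölder continuity of $a$ and (4.5) show that Lemma 3 applies at every $x_0\in\Omega_r$, with $\mu=r^\beta$. Cover $\Omega_r$ by at most $Cr^{-3}$ balls of radius $r$ centred in it. Since $\beta<\frac12$, we obtain $\int_{\Omega_r}w^2\le Cr^{-8}\pi_h(w)^2$.

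The boundary strip of width $3r$ has measure $O(r)$, so it contributes at most $Cr^{1/2}\|w\|_{L^4}^2$ to $\int w^2$. On the rest of $\Omega\setminus\Omega_r$ we have $|a|<Mr^\beta$. By Cauchy–Schwarz and $H\subset L^4$,

$$\|Qw\|^2\le C\sup_{\|v\|=1}\Bigl|\int aw^2v\Bigr|^2\le C\int|a|w^2\le C\bigl(r^{-8}\pi_h(w)^2+r^\beta\bigr).$$

Take $r=(\pi_h(w)+2h)^{1/5}$. If $r\le1$, we get $\|Qw\|\le C(\pi_h(w)+2h)^{\beta/10}$. If $r>1$, the same bound follows from $\|Qw\|\le K$. Thus (Q) holds with $\theta=\beta/10$.

(b) Equation (1.7) reads

$$\bigl(-\Delta+b\cdot\nabla+f_u(\cdot,u^j)\bigr)e^{j+1}=a_j(e^j)^2,\qquad a_j=\int_0^1t\,f_{uu}(\cdot,u^*+te^j)\,dt, \tag{4.9}$$

and $|a_j-a/2|\le C_4|e^j|$. By (4.3) and $H\subset L^6$, the functions $e^j$ are continuous for $j\ge1$, and

$$\|e^{j+1}\|_\infty\le C(E_j^2+E_{j+1})\le CE_j^2\qquad(j\ge j_*). \tag{4.10}$$

Also, for every open set $O\subset\Omega$,

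$$e^{j+1}=0\text{ on }O\quad\Longrightarrow\quad a_j(e^j)^2=0\text{ on }O. \tag{4.11}$$

*Suppose that $\rho=0$.* Take a ball $B(x_0,3r)$ with closure in $U$, and put $n_j=(\int\chi(e^j)^2)^{1/2}$. For large $j$, $a_j$ has one sign on this ball and is uniformly bounded away from zero there. Test (4.9) with $\chi$ and move all derivatives onto $\chi$. By (4.4), $n_{j+1}\ge cn_j^2$, with $c$ depending on the ball. If one such $n_j$ were positive, iteration would give $\rho>0$. So $e^j$ vanishes near $x_0$ for all large $j$. Hence $e^j$ eventually vanishes on each compact subset of $U$.

Let $V$ be a component of $U$ and $y\in V$. Choose $J\ge1$ with $e^j(y)=0$ for all $j\ge J$. Let $V'$ be a connected open set containing $y$, with compact closure in $V$. Suppose that $j\ge J$ and $e^{j+1}=0$ on $V'$. Near a zero of $e^j$ in $V'$ we have $a_j\ne0$. By (4.11), the zero set of $e^j$ in $V'$ is therefore open. It is also closed and contains $y$, so it equals $V'$. Downward induction gives $e^j=0$ on $V'$ for all $j\ge J$. The sets $V'$ exhaust $V$, so $u^0$ is exceptional.

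*Suppose that $u^0$ is exceptional.* For $j>j_*$, put $M_j=\sup_{k\ge j}\|e^k\|_\infty$. By (4.10), $M_j\le CE_{j-1}^2$. On the open set $O=\{|a|>2C_4M_j\}$, no $a_k$ with $k\ge j$ has a zero. Apply (4.11) downwards on $O\cap V$, for each component $V$ of $U$. This gives $e^j=0$ on $O$. Outside $O$ we have $|a_j|\le2C_4M_j$. So (4.9) gives

$$E_{j+1}\le CE_{j-1}^2E_j^2 .$$

Raising this to the power $2^{-j}$ yields $\rho^2\le\rho^3$. Since $\rho<1$, we conclude that $\rho=0$.

(c) We have $u^{j+1}=-Ag^j$, where

$$g^j=b\cdot\nabla u^{j+1}+f(\cdot,u^j)+f_u(\cdot,u^j)(u^{j+1}-u^j)$$

is bounded in $L^2$. So $\delta_h\le\|\xi_h^0-u^0\|+Ch^\beta$, and the first assertion follows from (a) and (b).

For the second, we must show that $\inf t_j>0$. We use a monotonicity argument of the kind known for nonlinear power methods [3]. The formula $\|v\|_*^2=\langle F'(u^*)v,v\rangle$ defines an equivalent Hilbert norm, for which $v$ and $|v|$ have the same norm. For $\|v\|_*=1$, let $\ell(v)=\|Qv\|_*$. Since $a$ has one sign,

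$$\tfrac12\int|a||v|^3=|\langle F'(u^*)Qv,|v|\rangle|\le\ell(v).$$

If $\ell(v)>0$ and $y=Qv/\ell(v)$, Hölder's inequality gives

$$\ell(v)=\tfrac12\int av^2y\le\ell(v)^{2/3}\ell(y)^{1/3}.$$

That is, $\ell(y)\ge\ell(v)$.

Put $v_j=e^j/\|e^j\|_*$. By (2.3) and (2.7), for large $j$, $\ell(v_j)$ is comparable to $t_j$, and $v_{j+1}$ is within $CE_j/t_j$ of $Qv_j/\ell(v_j)$. Since $\ell$ is Lipschitz on the unit sphere,

$$\ell(v_{j+1})\ge\ell(v_j)\,(1-CE_j/t_j^2).$$

The series $\sum E_j/t_j^2$ converges, because $(E_j/t_j^2)^{2^{-j}}\to\rho<1$. Hence $\inf t_j>0$.

(d) If $U$ is dense and has finitely many components, an exceptional sequence satisfies $e^j=0$ on $U$ for some $j\ge1$. By continuity, $e^j=0$ on $\Omega$. If $f_{uu}$ has no zeros, then $U=\Omega$ and no $a_j$ has a zero, so (4.11) leads back to $e^0=0$. ∎

**REMARK 3.** Condition (4.2) can be dropped if all $u^j$ and all $\xi_h^0$ are bounded in $L^\infty$ by one constant $M$. Replace $f$, for $|s|>M+1$, by its second order Taylor polynomial in $s$ at $\pm(M+1)$. The new function satisfies (4.2) and gives the same sequence $u^j$. Its discrete iterates satisfy $\xi_h^{j+1}=-P_hAg_h^j$, where $g_h^j$ is formed like $g^j$, and $\|g_h^j-g^j\|_{L^2}\le C\delta_h$ by Lemma 1. By (4.3), $\|\xi_h^{j+1}-u^{j+1}\|_\infty<1$ for all $j$ and small $h$. So the discrete iterates are also those of the original problem. This covers the Bratu nonlinearity $f=-\mu e^u$, $\mu>0$, at any solution with invertible linearization, including unstable ones.

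**REMARK 4.** The exclusion of exceptional points cannot be dropped. Take $\Omega=(0,1)$, $b=0$, $g=x(1-x)$ and $f(x,s)=(s-g(x))^3-2$. Then $u^*=g$ and $a=0$, so $\rho=0$. Use linear elements on uniform meshes, with $u^0=(1-t)g$ and $\xi_h^0=P_hu^0=I_hu^0$. For small fixed $t>0$, the hypotheses of [1] hold.

Testing the discrete equation with $\xi_h^*-I_hg$ and using monotonicity of the cube gives $\|\xi_h^*-I_hg\|\le Ch^6$. So, on each cell $[x_i,x_{i+1}]$,

$$z:=\xi_h^*-g=-(x-x_i)(x_{i+1}-x)+O(h^6).$$

Also $e_h^0\le0$ and $e_h^0\neq0$ for small $h$. If $e_h^j\le0$ and $\phi$ is a hat function, scaling gives

$$\langle F'(\xi_h^j)e_h^{j+1},\phi\rangle=\int(3z+2e_h^j)(e_h^j)^2\phi\le-ch^2\int(e_h^j)^2\phi .$$

For small $h$, the matrix on the left is symmetric positive definite with nonpositive off-diagonal entries. Its inverse is therefore entrywise nonnegative. By induction, $e_h^j\le0$ and $E_{h,j+1}\ge c_hE_{h,j}^2$ for all $j$, with $c_h>0$. Thus $\lim_jE_{h,j}^{2^{-j}}>0=\rho$. For every fixed $k$ we then have $E_{h,j+k}>E_j$ for large $j$. Hence $N_h(\varepsilon)-N(\varepsilon)\to\infty$ as $\varepsilon\to0$, on every sufficiently fine mesh.

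The example in [1] also allows $f$ to depend nonlinearly on $u'$. Theorem 1(a) applies to such problems whenever (1.2), (S) and $\rho>0$ hold, but we have not verified (Q) for them. The rates obtained for $\omega_h$ are not claimed to be optimal.
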